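# Containers for Large Homogeneous Boxes and their Application to the Maximum Box Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N\subseteq[0,1]^n$ be measurable, and let $\delta\le 1/e$ and $\varepsilon\le 1/2$. There may be exponentially many maximal boxes of volume at least $\delta$ that avoid $N$. We prove that each of them lies in one of at most $(4n)^{14\ln^2(1/\delta)/\varepsilon}$ "containers", boxes that meet $N$ in at most an $\varepsilon$ fraction of their volume. For small $\varepsilon$ and large $n$, the exponent is optimal up to a constant factor. For fixed $\varepsilon$ and $\delta$, we also compute a polynomial list of containers in randomized polynomial time, given a sufficiently large polynomial sample of negative points from a bounded density. For arbitrary positive points and nonnegative weights, this yields a nearly homogeneous box at least as heavy as every homogeneous box of volume at least $\delta$. We also derive a threshold theorem for down-sets.

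## 1 Introduction

A *box* is a product of $n$ closed intervals. Given sets $X^+,X^-\subset\mathbb R^n$ of positive and negative points, a box is *homogeneous* if no negative point lies in it. Such boxes are the patterns from which the logical analysis of data builds its classifiers [13].

Eckstein, Hammer, Liu, Nediak and Simeone [8] posed the *maximum box problem*, which asks for a homogeneous box with the largest number, or weight, of positive points. They showed that it is NP-hard, and it is also W[1]-hard with respect to $n$ [11]. They found that the maximum boxes of benchmark data sets are very large, and they proposed variants that tolerate a few negative points. This suggests a question: once a small tolerance is allowed, are the large patterns few, and can they all be found?

In this paper we answer both parts affirmatively when size is measured by volume. Write $L=\ln(1/\delta)$.

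- For every measurable negative set, all homogeneous boxes of volume at least $\delta$ fit inside $(4n)^{O(L^2/\varepsilon)}$ boxes that are homogeneous up to an $\varepsilon$ fraction of their volume. For small $\varepsilon$ and large $n$, the order $L^2/\varepsilon$ is necessary.
- A list with the larger exponent $O(L^5/\varepsilon^3)$, to the base $n/(\varepsilon\delta)$, can be computed from enough negative points sampled from a bounded density. The positive points play no part in the computation. One list therefore serves every positive set and every weighting, and no positive weight is lost.

The exponents are large, and we make no claim of practical efficiency.

The word *container* comes from the theory of independent sets in graphs and hypergraphs [14, 3, 17], which has also been used to approximate hereditary bodies by boxes [9]. A homogeneous box is an independent set in an $n$-partite $n$-uniform hypergraph. The usual container lemmas, including the efficient one of [4], deteriorate as the uniformity grows.

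The closest result we know is the hard-core container lemma of Campos and Samotij [6]. For boxes anchored at the origin of the $p$-biased binary cube, with $pn\ge1$, it gives $n^{O((pn)^2/\varepsilon)}$ containers. Here $pn$ measures everything that a box could cut away. We replace it by $L$, which measures what a single box does cut away. For boxes that remove a fraction $n^{-1/2}$ from $\sqrt n$ of the attributes, the earlier bound exceeds $2^n$, while ours is polynomial.

Our decomposition follows the spread approximation method of Kupavskii and Zakharov [15]. The spread lemmas on which that method rests [1, 10] multiply a density by a logarithmic factor, so they say nothing at densities near 1. Our main new ingredient is a spread lemma for that range.

On the algorithmic side, polynomial regression applies to boxes under product distributions [5], and subexponential algorithms are known for arbitrary binary data [7]. These methods return classifiers that are not boxes and need not contain the best pattern.

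Section 2 fixes the terminology. Section 3 bounds the number of containers from above and below, and Section 4 computes them. Section 5 derives the threshold theorem. Section 6 returns to the maximum box problem and examines the assumptions.

## 2 Definitions and terminology

Throughout, $0<\varepsilon\le 1/2$, $0<\delta\le 1/e$ and $L=\ln(1/\delta)\ge1$. For a finite nonempty family $\mathcal G$ of boxes, its *span* $[\mathcal G]$ is the smallest box containing all its members.

Let $\mu=\mu_1\times\dots\times\mu_n$ be a product probability measure, and let $B=I_1\times\dots\times I_n$ be a box. The *loss* of $B$ in attribute $j$ is $1-\mu_j(I_j)$. If $\mu(B)\ge\delta$, then

$$\sum_{j=1}^n\bigl(1-\mu_j(I_j)\bigr)\le\ln\frac1{\mu(B)}\le L. \tag{1}$$

Conditioning $\mu$ on a box that contains $B$ gives another product measure, for which (1) still holds.

Given a measurable set $N\subseteq[0,1]^n$, a box in the cube is *homogeneous* if it is disjoint from $N$. We study the

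**Container Problem:** Find a short list of boxes in $[0,1]^n$ such that

(i) every homogeneous box of volume at least $\delta$ is contained in a listed box;

(ii) every listed box $C$ satisfies $\operatorname{vol}(C\cap N)\le\varepsilon\operatorname{vol}(C)$.

We use one standard fact on sampling [18]. If $m$ points are drawn independently from a distribution $P$ on $\mathbb R^n$, then with probability at least $0.99$, every box $B$ contains a fraction

$$P(B)\pm O\bigl(\sqrt{n\ln m/m}\,\bigr) \tag{2}$$

of them.

## 3 The number of containers

### 3.1 Spread families

Put $A=6L\ln(4n)/\varepsilon$. We call a finite nonempty family $\mathcal G$ *spread* if

$$\frac{|\mathcal H|}{|\mathcal G|}\le\left(\frac{\mu[\mathcal H]}{\mu[\mathcal G]}\right)^{A}\quad\text{for all nonempty }\mathcal H\subseteq\mathcal G. \tag{3}$$

**Proposition 1.** *Let $\mu$ be a product probability measure on $\mathbb R^n$, and let $\mathcal G$ be a spread family of boxes of measure at least $\delta$. Then $\mu(\bigcup\mathcal G)\ge(1-\varepsilon)\,\mu[\mathcal G]$.*

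*Proof.* Condition $\mu$ on $[\mathcal G]$, so that $\mu[\mathcal G]=1$. The endpoints of the members divide each side of $[\mathcal G]$ into finitely many ordered *cells*, namely the endpoints themselves and the open gaps between them. Each side of a member is a union of consecutive cells.

*A common core.* On axis $j$, let $a_j$ be the last cell having measure at most $1/4$ to its left. Let $b_j$ be the first cell having measure at most $1/4$ to its right. Then $a_j\le b_j$. The cells from $a_j$ to $b_j$ form the *core* of the axis. The other cells are *outer*, and their total measure $c_j$ is at most $1/2$.

A side that fails to contain the core lies entirely to the right of $a_j$ or entirely to the left of $b_j$. Each of these two regions has measure less than $3/4$. By (3), the fraction of members that fail to contain some core is at most $2n(3/4)^A\le1/2$. Let $\mathcal H_0$ consist of the remaining members, so that $|\mathcal H_0|\ge|\mathcal G|/2$.

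*A random process.* Let each outer cell $v$ of axis $j$ arrive according to an independent Poisson process of rate $w(v)=\mu_j(v)$. We maintain a nonempty family $\mathcal H_t\subseteq\mathcal H_0$. Let $f_t(v)$ be the fraction of its members whose side contains $v$, and call $v$ *rare* if $f_t(v)<1/(4n)$.

When a cell that is not rare arrives, we discard the members that do not contain it. When a rare cell arrives, the process *fails* and the family is frozen. Put $Y_t=\ln(|\mathcal H_0|/|\mathcal H_t|)$.

By convexity, $\ln(1/f)\le2(1-f)\ln(4n)$ for $1/(4n)\le f\le1$. The sum $\sum_v w(v)(1-f_t(v))$ is the average total loss of a member of $\mathcal H_t$, so it is at most $L$ by (1). Hence $Y_t$ grows at an expected rate of at most

$$\sum_{v\text{ not rare}}w(v)\ln\frac1{f_t(v)}\le2L\ln(4n),$$

and $\mathbb E\,Y_t\le2tL\ln(4n)$.

Next we bound the total rate $\rho_t$ of the rare cells. The outer cells form at most $2n$ chains leading away from the cores, and $f_t$ is nonincreasing along each chain. A member that contains a rare cell therefore contains the first rare cell of that chain. It follows that at least half of $\mathcal H_t$ contains no rare cell. The span of these members also avoids the rare cells, so its measure is at most $\exp(-\rho_t)$. By (3),

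$$\frac{|\mathcal H_t|}{4|\mathcal H_0|}\le\exp(-A\rho_t),\qquad\text{that is,}\qquad\rho_t\le\frac{Y_t+\ln4}{A}.$$

The probability of failure by time 2 is thus at most

$$\int_0^2\frac{2tL\ln(4n)+\ln4}{A}\,dt\le\frac{6L\ln(4n)}{A}=\varepsilon.$$

*A random point.* Since $c_j\le1/2$, there is a time $t_j\le2$ with $1-\exp(-c_jt_j)=c_j$. If a cell of axis $j$ arrives by time $t_j$, draw $x_j$ from $\mu_j$ conditioned on the first such cell. Otherwise draw $x_j$ from $\mu_j$ conditioned on the core. The point $x$ has distribution $\mu$. Unless the process has failed by time 2, $x$ belongs to every member of $\mathcal H_2$. □

### 3.2 Upper bound

Proposition 1 implies that any family of large boxes splits into few classes, each of which nearly fills its span.

**Proposition 2.** *Let $\mu$ be a product probability measure on $\mathbb R^n$. Every finite nonempty family $\mathcal F$ of boxes of measure at least $\delta$ can be partitioned into classes $\mathcal G_1,\dots,\mathcal G_r$ such that*

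$$\mu\Bigl(\bigcup\mathcal G_i\Bigr)\ge(1-\varepsilon)\,\mu[\mathcal G_i]\ \text{ for all } i,\qquad\sum_{i=1}^r\mu[\mathcal G_i]^A\le1+\ln|\mathcal F|.$$

*In particular, $r\le(1+\ln|\mathcal F|)\,(4n)^{6L^2/\varepsilon}$.*

*Proof.* Let $\mathcal F_i$ be the family of members not yet assigned, with $\mathcal F_1=\mathcal F$. Choose a nonempty $\mathcal G_i\subseteq\mathcal F_i$ maximizing $|\mathcal G_i|/\mu[\mathcal G_i]^A$. By maximality it is spread, so Proposition 1 applies.

Comparing $\mathcal G_i$ with $\mathcal F_i$ gives $|\mathcal G_i|\ge\mu[\mathcal G_i]^A|\mathcal F_i|$. Hence $|\mathcal F_{i+1}|\le|\mathcal F_i|\exp(-\mu[\mathcal G_i]^A)$. As $\mathcal F_r$ is nonempty, the first $r-1$ terms of the sum total at most $\ln|\mathcal F|$. The last term is at most 1. The bound on $r$ follows because every term is at least $\delta^A$. □

Our main result is now a matter of rounding.

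**Proposition 3.** *For every measurable $N\subseteq[0,1]^n$, the container problem has a solution with at most $(4n)^{14L^2/\varepsilon}$ boxes.*

*Proof.* Let $q=\lceil4n/(\varepsilon\delta)\rceil$. Rounding a box outward to the grid of mesh $1/q$ adds at most $2n/q\le\varepsilon\delta/2$ to its volume. Group the homogeneous boxes of volume at least $\delta$ by their rounding; we may assume that there is such a box. Let $\mathcal F$ contain one box from each group, so that $|\mathcal F|\le q^{2n}$.

Apply Proposition 2 with $\varepsilon/2$, and list the outward roundings of the spans. A grid box that contains a representative contains its whole group, which proves (i). The members of $\mathcal F$ avoid $N$, so a listed box $C$ satisfies

$$\operatorname{vol}(C\cap N)\le\tfrac\varepsilon2\operatorname{vol}(C)+\tfrac{\varepsilon\delta}2\le\varepsilon\operatorname{vol}(C).$$

Finally, $1+2n\ln q\le13n^2L/\varepsilon\le(4n)^{2L^2/\varepsilon}$, which gives the stated count. □

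### 3.3 Lower bound

**Proposition 4.** *If $\varepsilon\le2^{-14}$ and $n\ge(L^2/\varepsilon)^2$, there is a set $N$ for which every solution of the container problem has at least $n^{L^2/(2^{17}\varepsilon)}$ boxes.*

*Proof.* Let $M=\lfloor L^2/(2^{13}\varepsilon)\rfloor$, so that $M\ge L$. Let $g=4^k$ be the largest power of 4 with $2gM\le n$. Then $g\ge\max(64,\sqrt n)$. Put $p=L/(4gM)$, so that $2gp\le1/2$.

Form $M$ disjoint bipartite graphs whose vertices are attributes. Both parts of each graph are copies of $\mathbb F_2^{2k}$, and $u$ is adjacent to $v$ when $u\cdot v=1$. Call attribute $j$ *extreme* at a point $x$ if $x_j>1-p$. Let $N$ be the set of points having two adjacent extreme attributes.

For each graph, choose independently a uniformly random $k$-dimensional subspace $W$. Restrict to $[0,1-p]$ the left attributes outside $W$ and the right attributes outside $W^\perp$. Leave all other attributes unrestricted. The resulting random box $B$ is homogeneous, and its volume is at least $(1-p)^{2gM}\ge\delta$.

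Let $C$ be a box that satisfies (ii) and contains some outcome of $B$. Call an attribute *open* if its side in $C$ is $[0,1]$. Call a graph *full* if its sets $U$ and $V$ of open left and right attributes both have size at least $g/4$.

The matrix $((-1)^{u\cdot v})$ has orthogonal rows, so its sum over $U\times V$ is at most $\sqrt{g|U||V|}$. In a full graph this is at most $|U||V|/2$. There are then at least $|U||V|/4\ge g^2/64$ edges between $U$ and $V$.

At a random point of $C$, the extreme open attributes of a full graph are exactly the two ends of an edge with probability at least

$$\frac{g^2}{64}\,p^2(1-2gp)\ge\frac{L^2}{2^{11}M^2}.$$

These events are independent for different graphs. If at least $M/2$ graphs were full, $N$ would occupy a fraction at least $1-\exp(-2\varepsilon)>\varepsilon$ of $C$. So more than $M/2$ graphs are not full.

In a graph that is not full, $B\subseteq C$ forces $W$ or $W^\perp$ into a fixed set of fewer than $g/4$ vectors. Both subspaces are uniformly distributed. Choosing a basis one vector at a time shows that this has probability at most

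$$\left(\frac{g/4}{g-\sqrt g}\right)^k\le g^{-1/2}.$$

Hence $\Pr(B\subseteq C)\le g^{-M/4}\le n^{-M/8}$. At least $n^{M/8}$ containers are needed, and $M\ge L^2/(2^{14}\varepsilon)$. □

## 4 Container algorithm

The proof of Proposition 3 optimizes over families of homogeneous boxes and gives no efficient algorithm. We use a different construction. It is a randomized *trial* that encloses any given large homogeneous box with a probability that is not too small. We first assume that membership in the negative set can be tested, and then replace these tests by a sample.

### 4.1 Negative set given by an oracle

Here boxes are products of intervals of $[q]=\{1,\dots,q\}$. To *guess* an object is to choose it uniformly among the possibilities.

**Proposition 5.** *Let $q\ge L/\varepsilon$, and let $N\subseteq[q]^n$ be given by a membership oracle. There is a trial running in time $(nq)^{O(L^5/\varepsilon^3)}$ with the following property. For every box $B$ disjoint from $N$ with $|B|\ge\delta q^n$, the trial returns, with probability at least $(nq)^{-O(L^5/\varepsilon^3)}$, a box $C\supseteq B$ with $|C\cap N|\le\varepsilon|C|$.*

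*Proof.* We describe a *round*. It receives a box $D\supseteq B$ and, if successful, returns a box $C$ with

$$B\subseteq C\subseteq D,\qquad|C\cap N|\le\varepsilon|D|/2. \tag{4}$$

The trial starts from $D=[q]^n$. If $|C|\ge|D|/2$, it returns $C$. Otherwise it starts a new round from $C$. Since $|B|\ge\delta q^n$, at most $2L+1$ successful rounds are needed, and the trial is abandoned after that many.

*Blocks.* Write $B=\prod I_j$ and $\lambda=\varepsilon/(30L)$. By (1), at most $2L/\lambda$ attributes have loss greater than $\lambda/2$ relative to $D$. Guess these attributes and their intervals $I_j$, and shrink $D$ accordingly. Below, $x$ is a uniform point of the shrunken $D$.

The attributes can now be divided into $T\le3L/\lambda$ consecutive nonempty blocks, each of total loss at most $\lambda$. Guess this division. Write $x^{(t)}$, $B^{(t)}$ and $D^{(t)}$ for the projections to block $t$.

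*Witnesses.* For $t=1,\dots,T$ in turn, we choose a set $F_t\subseteq D^{(t)}$. Let $G_t$ be the event that every point obtained from $x$ by replacing blocks $1,\dots,t$ with members of $F_1,\dots,F_t$ lies outside $N$. In particular, $G_0$ is the event $x\notin N$. Put $E_t=G_t\setminus G_{t-1}$.

If $F_t\subseteq B^{(t)}$ for all $t$, then $G_T$ always holds. In that case every point of $N\cap D$ belongs to some $E_t$.

Call $F_t$ *saturated* if

$$\Pr\bigl(E_t\text{ and }x^{(t)}\in B^{(t)}\bigm| x_j=v\bigr)\le\lambda^2 \tag{5}$$

for every attribute $j$ of block $t$ and every value $v$ of that attribute in $D$.

Adding a point $z$ to $F_t$ lowers $\Pr(G_t)$ by exactly $\Pr(E_t\mid x^{(t)}=z)$. Suppose that (5) fails. Then, with probability at least $\lambda^2/(2q)$, a uniform $z\in D^{(t)}$ lies in $B^{(t)}$ and lowers $\Pr(G_t)$ by at least $\lambda^2/2$. Such a decrease can occur at most $2/\lambda^2$ times.

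The round therefore starts with $F_t=\emptyset$ and adds at most $2/\lambda^2$ uniform points. Before each addition it tosses a coin to decide whether to stop. It obtains a saturated $F_t\subseteq B^{(t)}$ with probability at least $\frac12(\lambda^2/4q)^{2/\lambda^2}$. Assume that this happens for every block.

*The container.* For each attribute $j$ of block $t$ and each value $v$, estimate $\Pr(E_t\mid x_j=v)$ to within $\lambda$ by sampling. A number of samples polynomial in $n$ and $q$ makes all estimates correct with probability at least $1/2$. Each sample costs at most $2(2/\lambda^2)^T$ oracle calls.

*Accept* $v$ if its estimate is at most $3\lambda$. Let $C_j$ be a longest interval of accepted values, and let $C=\prod C_j$.

For $v\in I_j$, condition (5) gives $\Pr(E_t\mid x_j=v)\le\lambda^2+\lambda$, so $v$ is accepted. Since $I_j$ occupies more than half of the side of $D$, we have $I_j\subseteq C_j$.

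Every accepted value satisfies $\Pr(E_t\mid x_j=v)\le4\lambda$. A point of $C$ either has $x^{(t)}\in B^{(t)}$, or has an accepted value outside $I_j$ for some $j$ in block $t$. Hence

$$\Pr(E_t\cap C)\le\lambda^2+\sum_{j\text{ in block }t}\ \sum_{v\in C_j\setminus I_j}4\lambda\Pr(x_j=v)\le5\lambda^2.$$

Summing over the blocks gives $\Pr(N\cap C)\le15L\lambda=\varepsilon/2$, which proves (4).

A round succeeds with probability at least $(nq)^{-O(L/\lambda^3)}$, and there are $O(L)$ rounds. This gives the stated bounds. □

### 4.2 Negative set given by a sample

We construct an oracle from the sample. The device of drawing logarithmically many points, in the hope that all fall in the unknown solution, is borrowed from the approximation schemes for dense problems [2].

**Proposition 6.** *There is an absolute constant $c$ with the following property. Let $P$ be a distribution on $[0,1]^n$ with density at most a known constant $K$. Let $X^-$ consist of*

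$$m\ge\bigl(n/(\varepsilon\delta)\bigr)^{c\ln(1/(\varepsilon\delta))}$$

*independent points from $P$. A randomized algorithm computes, in time $(n/(\varepsilon\delta))^{O(L^5/\varepsilon^3)}m^{O(1)}$, a list of $(n/(\varepsilon\delta))^{O(L^5/\varepsilon^3)}$ boxes such that, with probability at least $0.9$:*

*(a) every box in the cube that avoids $X^-$ and has volume at least $\delta$ is contained in a listed box;*

*(b) for every listed box $C$, both $P(C)$ and $|C\cap X^-|/m$ are at most $\varepsilon K\operatorname{vol}(C)$.*

*Proof.* Put $\beta=\varepsilon/8$ and $q=\lceil2n/(\beta\delta)\rceil$. Identify the cells of the grid of mesh $1/q$ with the points of $[q]^n$. Let $y(x)\in[0,1]$ be the average density of $P$ on cell $x$, divided by $K$. Put

$$d=\bigl\lceil\max\{8(L+1),\ \ln(100/(\beta\delta))\}\bigr\rceil,$$

so that $(L+1)^d/d!\le\exp(-d)\le\beta\delta/100$.

An *assignment* fixes the values of at most $d$ attributes. There are $J\le(2nq)^d$ assignments. Put $\eta=\beta\delta/(100J)$. For an assignment $R$, let $1_R$ indicate agreement with $R$, and let $y_R(z)$ be the value of $y$ at $z$ after overwriting by $R$.

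*Preprocessing.* By (2), we may assume that the frequency of every box in $X^-$ is within $\eta q^{-d}$ of its probability. For assignments $R$ and $Q$, the uniform mean $\mathbb E[y_R1_Q]$ is a known multiple, at most $q^d$, of the $P$-probability of a box. We can therefore estimate all these means to within $\eta$.

Draw a multiset $Z$ of $(nq)^{O(d)}$ uniform points of $[q]^n$, and write $\langle\cdot\rangle$ for the average over $Z$. By Hoeffding's inequality, with probability at least $0.99$, the averages of all the functions $y_R1_Q$ and of all indicators of grid boxes are within $\eta$ of their means. Assume that this holds.

For each $R$, use linear programming to find $u_R:Z\to[0,1]$ such that every $\langle u_R1_Q\rangle$ is within $2\eta$ of the estimate of $\mathbb E[y_R1_Q]$. The restriction of $y_R$ to $Z$ is a feasible solution.

*Averages over a box.* Fix a box $B$ as in (a), and let $B'$ be its inward rounding to the grid. The volume of $B'$ is at least $\delta/2$, so its total loss is at most $L+1$. Let $h(R)$ be the mean of $y_R$ over $B'$.

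Let $s(z)$ count the coordinates of $z$ that lie outside the sides of $B'$. Bonferroni's inequalities give

$$\Bigl|1_{B'}-\sum_{i<d}(-1)^i\binom si\Bigr|\le\binom sd.$$

Each $\binom si$ is a sum of indicators of distinct assignments of size $i$, and $\mathbb E\binom sd\le(L+1)^d/d!$. Therefore

$$\bigl|\langle u_R1_{B'}\rangle-\mathbb E[y_R1_{B'}]\bigr|\le4J\eta+2\exp(-d)\le0.06\,\beta\delta.$$

Also $\langle1_{B'}\rangle$ is within $\eta$ of $\operatorname{vol}(B')$. It follows that, for every $R$, the average of $u_R$ over $Z\cap B'$ is within $\beta/2$ of $h(R)$.

*A trial.* Draw $k=\lceil2\ln(4J)/\beta^2\rceil$ independent points from $Z$, and let $\hat h(R)$ be the average of $u_R$ over them. All $k$ points lie in $B'$ with probability at least $(\delta/4)^k$. Given this event, Hoeffding's inequality shows that with probability at least $1/2$,

$$|\hat h(R)-h(R)|\le\beta\quad\text{for all }R. \tag{6}$$

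Assume (6). Let $\hat N$ consist of the grid points that agree with some $R$ having $\hat h(R)>2\beta$. Membership in $\hat N$ is decided by scanning the assignments.

The box $B'$ avoids $\hat N$. Indeed, $B$ avoids $X^-$, so $P(B)\le\eta q^{-d}$. If $R$ agrees with a point of $B'$, then $h(R)$ is the mean of $y$ over a part of $B'$ of volume at least $q^{-d}\delta/2$. Thus $h(R)\le2\eta/\delta\le\beta$, and $\hat h(R)\le2\beta$.

Run the trial of Proposition 5 on $\hat N$, with parameters $\beta$ and $\delta/2$. If successful, it returns a box $C'\supseteq B'$ with $|C'\cap\hat N|\le\beta|C'|$.

Let $x$ be uniform in $C'$, and let $R(x)$ record its coordinates outside the sides of $B'$. The probability that there are more than $d$ such coordinates is at most $(L+1)^d/d!\le\beta$. Given $R(x)=R$, the other coordinates are uniform on the sides of $B'$, so the conditional mean of $y(x)$ is $h(R)$. Moreover, $h(R(x))>3\beta$ implies $x\in\hat N$, by (6). The mean of $y$ over $C'$ is therefore at most $\beta+3\beta+\beta$.

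Enlarge $C'$ by one cell in every direction, staying within the cube. This adds volume at most $\beta\delta$ and gives a box $C\supseteq B$ with $P(C)\le6\beta K\operatorname{vol}(C)$.

*The list.* Keep the output $C$ of a trial if $\operatorname{vol}(C)\ge\delta$ and its frequency in $X^-$ is at most $7\beta K\operatorname{vol}(C)$. Every successful output is kept, and every box kept satisfies (b).

A trial succeeds for a given $B'$ with probability at least $\pi=(nq)^{-O(L^5/\varepsilon^3)}$. There are at most $q^{2n}$ grid boxes. Hence, with probability at least $0.99$, a run of $\lceil(2n\ln q+5)/\pi\rceil$ trials contains a success for every $B'$ that arises from a box in (a). This proves (a). □

## 5 Thresholds of down-sets

Proposition 2 also applies to binary attributes. Let $\mathcal D$ be a nonempty family of subsets of $[n]$, closed under taking subsets, with $[n]\notin\mathcal D$. Its *threshold* $p_c$ is the value of $p$ at which a $p$-random set belongs to $\mathcal D$ with probability $1/2$.

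Its *expectation threshold* $p_E$ is the least $p$ for which there are sets $S_1,S_2,\dots$ such that every member of $\mathcal D$ lies in some $S_i$, and

$$\sum_i(1-p)^{n-|S_i|}\le1/2.$$

The union bound gives $p_c\le p_E$. For families closed under taking supersets, the corresponding quantities differ by at most a logarithmic factor [16]. Gunby, He and Narayanan [12] showed that for down-sets the gap can be polynomial. The next proposition bounds that gap.

**Proposition 7.** *If every maximal member of $\mathcal D$ omits at most $\ell$ elements, then*

$$p_E\le28\,p_c\,(1+4\ell p_c)\ln(4n).$$

*Proof.* We may assume $p_c\le1/2$. Let $\mu$ be the $p$-biased measure on $\{0,1\}^n$, where $1-p=(1-p_c)^2$. A $p$-random set is the union of two independent $p_c$-random sets, so $\mu(\mathcal D)\le1/4$.

The subsets of a maximal member form a box of measure at least $\exp(-4\ell p_c)$. Apply Proposition 2 to these boxes, with $L=1+4\ell p_c$ and $\varepsilon=1/2$. Each span consists of the subsets of some set $S_i$. Its measure $w_i=(1-p)^{n-|S_i|}$ is at most $2\mu(\mathcal D)\le1/2$, and $\sum_iw_i^A\le2n$.

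Put $A'=A+\log_2(4n)\le14L\ln(4n)$. Then $\sum_iw_i^{A'}\le1/2$, so $p_E\le1-(1-p_c)^{2A'}\le2A'p_c$. □

The term $\ell p_c$ cannot be omitted. Take the independent sets of a perfect matching with $\ell$ edges, for which $p_c=\Theta(\ell^{-1/2})$. A set omitting $s$ elements contains at most a fraction $2^{-s}$ of the maximal members, so $p_E>1/2$. Here Proposition 7 is tight up to the logarithm.

## 6 An application to data analysis

Replacing a box by its container cannot remove a positive point. Proposition 6 therefore gives the following result at once.

**Proposition 8.** *Fix $\varepsilon$, $\delta$ and a positive integer $s$, and let $X^-$ be sampled as in Proposition 6. With probability at least $0.9$, the list computed there has the following property. For every finite $X^+\subset[0,1]^n$ and all nonnegative weights on $X^+$, exhaustive search of the list finds, in polynomial time, at most $s$ boxes such that:*

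- *their union has at least the weight of any union of $s$ boxes in the cube that avoid $X^-$ and have volume at least $\delta$;*
- *each chosen box $C$ contains at most $\varepsilon K\operatorname{vol}(C)\,m$ points of $X^-$, and contains a new point from $P$ with probability at most $\varepsilon K\operatorname{vol}(C)$.*

For $s=1$ this is a result on the weighted maximum box problem, restricted to boxes of volume at least $\delta$. In the terminology of [8], the output is $r$-homogeneous with $r=\lfloor\varepsilon Km\rfloor$. The bound for a new point is a guarantee of the kind of robustness that [8] measures by cross-validation. The weights may be chosen after the list is known, so one list serves all the iterations of a covering or column generation procedure.

Three restrictions were used: a lower bound on the volume, a bound on the density, and a tolerance for negative points. Proposition 4 shows that the degree of the polynomial must grow as $\delta$ decreases.

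Without the density bound, no short list need exist. For even $n$, let the negative points be the characteristic vectors of the edges of a perfect matching on the attributes. Restricting one attribute of each edge to $[0,1-1/n]$ gives $2^{n/2}$ homogeneous boxes of volume at least $1/2$. A box that excludes half of the negative points contains at most a fraction $2^{-n/4}$ of them.

Without the tolerance, the problem remains hard. This follows by adapting the reduction of [8].

**Proposition 9.** *Let $X^-$ be a sample of any polynomial size $m\ge n^6$ from a density bounded by $100$. Maximizing the number of positive points over boxes in the cube that avoid $X^-$ and have volume at least $1/e$ is NP-hard under randomized reductions.*

*Proof.* Given a graph on $n/2$ vertices, add a disjoint clique on $n/2$ new vertices. This raises the independence number by one. Put $p=1/(2n)$, and let $N$ be the set of points at which two adjacent attributes both exceed $1-p$. For $n\ge4$, the clique alone gives

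$$\operatorname{vol}(N)\ge\binom{n/2}2p^2\,(1-np/2)\ge\frac1{100}.$$

Let $P$ be uniform on $N$, and let $X^+$ be the set of unit vectors.

Given an independent set $S$, restrict the attributes outside $S$ to $[0,1-p]$. The resulting box avoids $N$, has volume at least $1/2$, and contains $|S|$ positive points.

Conversely, suppose that a box of volume at least $1/e$ contains the unit vectors of two adjacent vertices. Both corresponding sides equal $[0,1]$, so the box has $P$-probability at least $p^2/e$. By (2), for large $n$, every such box contains a point of $X^-$, except with overall probability $0.01$. The optimum then equals the independence number. □
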